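\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}

\title{Convergent Privacy Loss of Noisy-SGD\\ without Shifted Divergences and Auxiliary Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{CL} proved that the R\'enyi privacy loss of the last iterate of projected Noisy-SGD on a bounded domain stays bounded as the number of iterations grows, provided the losses have H\"older continuous gradients. We give a short proof of their main theorem, in both its smooth and H\"older forms, with the same hypotheses and constants. The proof is one backward induction on the expectation of a test function. Each step uses H\"older's inequality for one Gaussian and the fact that projection does not increase distances. No shifted divergence, Wasserstein distance, auxiliary process or composition theorem is needed. The same induction proves their extension to cyclic mini-batches. Their extension to sampling without replacement is false as printed, and we prove a corrected version.
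\end{abstract}

\section{Introduction}

Noisy-SGD \citep{abadi} protects training data by clipping gradients and adding Gaussian noise. An accountant who charges for every iterate obtains a R\'enyi differential privacy (RDP) bound that grows linearly with time \citep{mironov}. When only the last iterate is released, the cost can stay bounded. This was shown for smooth convex or strongly convex losses by \citet{CYS}, \citet{YS} and \citet{AT}. \citet{CL} obtained a bound that needs only H\"older continuous gradients and can be smaller than both the composition bound and the output perturbation bound.

Their proof has several layers. It splits the noise in two, charges one part by composition, and conditions on that part. It then applies reduction lemmas for the shifted R\'enyi divergence to the other part, and matches the accumulated shift with a separate Wasserstein estimate. The simplest alternative we know is the interpolation method of \citet{BSA}, a variant of which is used by \citet{CCL}. It removes the shifted divergence. In exchange, it constructs a third process, proves that this process meets one of the two runs, and compares it with the other by adaptive composition. \textit{Can the two runs be compared directly?}

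\begin{table}[t]
\centering
\caption{Tools used in the full batch analyses. The two middle rows treat convex losses and zeroth-order updates, respectively. We include them because their method can be adapted to the theorem proved here.}
\label{tab:tools}
\vspace{0.08in}
\begin{tabular}{@{}lcccc@{}}
\toprule
 & Shifted & Coupled or & Composition & Separate distance\\
 & divergence & auxiliary process & theorem & bound for iterates\\
\midrule
\citet{CL} & \checkmark & \checkmark & \checkmark & \checkmark\\
\citet{BSA} & & \checkmark & \checkmark & \checkmark\\
\citet{CCL} & & \checkmark & \checkmark & \checkmark\\
This paper & & & & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions and Analysis Overview}

\textbf{Contributions.} We prove the main result of \citet{CL}, namely their Theorems 3.1 and 3.7, without any of the tools in Table~\ref{tab:tools}. The only facts about R\'enyi divergence that we use are its definition and its value for two Gaussians. Both theorems follow by substituting numbers into Lemma~\ref{lem:main}. Another substitution gives a closed-form bound that is uniform in time (Corollary~\ref{cor:closed}). Section~\ref{sec:mini} treats the two mini-batch extensions.

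\textbf{Analysis.} Let $\cK\subseteq\mathbb{R}^d$ be closed and convex with diameter $D\le\infty$, and let $\Pi$ be the projection onto $\cK$. A dataset determines losses $\ell_1,\dots,\ell_n$. Starting from $W_0\in\cK$, Noisy-SGD performs $T$ updates
\begin{equation}\label{eq:sgd}
W_{t+1}=\Pi[\psi_t(W_t)+G_t],\qquad
\psi_t(x)=x-\frac{\eta}{b}\sum_{i\in\cB_t}\Pi_{B_K}[\nabla\ell_i(x)].
\end{equation}
Here $\cB_t$ is a batch of $b$ indices, $\Pi_{B_K}$ is the projection onto the ball of radius $K$ about the origin, and the $G_t\sim N(0,\sigma^2I)$ are independent. Primes refer to the run from the same $W_0$ on a dataset in which one record, with index $i^\star$, has been replaced.

The earlier proofs compare the laws of the iterates at time $t$. These iterates are random, so the shift between them is random too. One then needs an object to record the shift and a rule to charge for it.

We instead restart the two runs at time $t$ from \emph{fixed} points $x,y$ at distance at most $r_t$, and compare their outputs at time $T$. The next Gaussian centers are the fixed points $\psi_t(x)$ and $\psi'_t(y)$. We move the first center until it is within $r_{t+1}$ of the second, paying for one Gaussian mechanism. The statement for time $t+1$ then applies for every value of the noise. This is the entire induction.

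\section{Preliminaries}

\textbf{Notation.} Fix $\alpha>1$ and its conjugate exponent $p=\alpha/(\alpha-1)$. A \emph{test function} is a bounded nonnegative Borel function. We write $G$ for a $N(0,\sigma^2I)$ vector, and use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. Projections onto closed convex sets, including $\Pi$ and $\Pi_{B_K}$, are $1$-Lipschitz.

\textbf{R\'enyi differential privacy.} Datasets are adjacent when they differ by replacing one record.

\begin{definition}
Set $D_\alpha(\mu\|\nu)=\frac1{\alpha-1}\log\int(d\mu/d\nu)^\alpha\,d\nu$ when $\mu\ll\nu$, and $D_\alpha(\mu\|\nu)=\infty$ otherwise. Random variables stand for their laws. Noisy-SGD is $(\alpha,\varepsilon)$-RDP if $D_\alpha(W_T\|W_T')\le\varepsilon$ for every ordered pair of adjacent datasets.
\end{definition}

The following well-known reformulation is the duality of $L^\alpha$ and $L^p$; see, for example, \citet[Lemma 2.11]{BGM}. We include the usual proof.

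\begin{lemma}[H\"older duality]\label{lem:dual}
For $0\le\varepsilon<\infty$, we have $D_\alpha(\mu\|\nu)\le\varepsilon$ if and only if $(\int f\,d\mu)^p\le e^\varepsilon\int f^p\,d\nu$ for every test function $f$.
\end{lemma}

\begin{proof}
With $\rho=d\mu/d\nu$, the forward direction is H\"older's inequality for $\int f\rho\,d\nu$. Conversely, indicator functions show that $\mu\ll\nu$. The test function $f=\min(\rho,M)^{\alpha-1}$ satisfies $f^p\le f\rho$. So $J=\int\min(\rho,M)^\alpha\,d\nu$ satisfies $J^p\le e^\varepsilon J$, that is, $J\le e^{(\alpha-1)\varepsilon}$. Let $M\to\infty$.
\end{proof}

Completing the square gives $D_\alpha(w+G\,\|\,z+G)=\alpha\|w-z\|^2/(2\sigma^2)$ for $w,z\in\mathbb{R}^d$. Hence every test function $F$ satisfies
\begin{equation}\label{eq:gauss}
\big(\E F(w+G)\big)^p\le e^{\alpha\|w-z\|^2/(2\sigma^2)}\,\E\big[F(z+G)^p\big].
\end{equation}

\textbf{Assumptions on the loss.} Assumptions apply to the loss $\ell$ of every possible record. For $\lambda\in(0,1]$, the gradient is \emph{$(L,\lambda)$-H\"older} if $\|\nabla\ell(x)-\nabla\ell(y)\|\le L\|x-y\|^\lambda$ on $\cK$. The triangle inequality then gives
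\begin{equation}\label{eq:g}
\|\psi_t(x)-\psi_t(y)\|\le g(\|x-y\|)
\end{equation}
with $g(r)=r+\eta Lr^\lambda$. When $\lambda=1$ the loss is called \emph{$L$-smooth}, and \eqref{eq:g} holds with $g(r)=cr$, where
\begin{equation}\label{eq:c}
c=\begin{cases}
1+\eta L&\text{in general},\\
1&\text{if $\ell$ is convex and $K$-Lipschitz, and $\eta\le2/L$},\\
1-\eta m&\text{if $\ell$ is $m$-strongly convex and $K$-Lipschitz, and $\eta\le1/L$}.
\end{cases}
\end{equation}
The last two cases are the textbook contraction property of a gradient step, recalled in Appendix~\ref{apx:convex}.

\section{Hidden-state privacy loss analysis by backward induction}

We begin with full batches, so $b=n$, $\psi_t=\psi$ and $\psi_t'=\psi'$. Put $s=2\eta K/n$. Replacing one record changes $\psi(y)$ by at most $s$, and each update map moves a point by at most $\eta K$. Together with \eqref{eq:g}, this shows that for $x,y\in\cK$,
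\begin{equation}\label{eq:omega}
\|x-y\|\le r\quad\Longrightarrow\quad
\|\psi(x)-\psi'(y)\|\le\omega(r):=\min\big(g(r)+s,\;r+2\eta K\big).
\end{equation}
This is all that we use about the losses.

\subsection{Full batch case with smooth losses}

\begin{theorem}[{\citealp[Theorem 3.1]{CL}}]\label{thm:smooth}
Let the losses be $L$-smooth, and let $c$ be as in \eqref{eq:c}. For every $\tau\in\{0,\dots,T-1\}$ and all $\beta_\tau,\dots,\beta_{T-1}\in[0,1]$, full batch Noisy-SGD is $(\alpha,\varepsilon)$-RDP with
\[
\varepsilon=\frac{\alpha}{2\sigma^2}\left(\sum_{t=\tau}^{T-1}\frac{s^2}{\beta_t}
+\frac{\min\big(s\sum_{j=0}^{\tau-1}c^j,\;2\eta K\tau,\;D\big)^2}{\sum_{t=\tau}^{T-1}(1-\beta_t)c^{-2(t-\tau+1)}}\right).
\]
\end{theorem}

If $c=0$, the formula is read as its limit as $c\downarrow0$. Since \eqref{eq:g} remains true when $c$ increases, it suffices to treat $c>0$.

The next lemma contains the whole privacy argument. It holds for arbitrary Borel maps $\psi_t,\psi_t':\cK\to\mathbb{R}^d$.

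\begin{lemma}[Backward induction]\label{lem:main}
Let $r_0,\dots,r_T$ and $\delta_0,\dots,\delta_{T-1}$ be nonnegative numbers with $r_T=0$. Suppose that for all $t<T$ and $x,y\in\cK$,
\begin{equation}\label{eq:hyp}
\|x-y\|\le r_t\quad\Longrightarrow\quad\|\psi_t(x)-\psi_t'(y)\|\le r_{t+1}+\delta_t.
\end{equation}
Then $D_\alpha(W_T\|W_T')\le\frac{\alpha}{2\sigma^2}\sum_{t<T}\delta_t^2$.
\end{lemma}

\begin{proof}
Fix a test function $f$. For the runs restarted at time $t$, put
\[
u_t(x)=\E[f(W_T)\mid W_t=x],\qquad v_t(y)=\E[f(W_T')^p\mid W_t'=y].
\]
With $\varepsilon_t=\frac{\alpha}{2\sigma^2}\sum_{j=t}^{T-1}\delta_j^2$, we claim that
\begin{equation}\label{eq:claim}
u_t(x)^p\le e^{\varepsilon_t}v_t(y)\qquad\text{for all $x,y\in\cK$ with $\|x-y\|\le r_t$.}
\end{equation}
At $t=T$ we have $x=y$, and both sides equal $f(x)^p$. Assume the claim at $t+1$, and fix $x,y$ within distance $r_t$. By \eqref{eq:hyp}, the segment from $\psi_t(x)$ to $\psi_t'(y)$ contains a point $z$ within $\delta_t$ of the first endpoint and within $r_{t+1}$ of the second. Then
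\begin{equation}\label{eq:step}
\begin{aligned}
u_t(x)^p=\Big(\E\,u_{t+1}\big(\Pi[\psi_t(x)+G]\big)\Big)^p
&\stackrel{(a)}{\le} e^{\alpha\delta_t^2/(2\sigma^2)}\,\E\Big[u_{t+1}\big(\Pi[z+G]\big)^p\Big]\\
&\stackrel{(b)}{\le} e^{\varepsilon_t}\,\E\,v_{t+1}\big(\Pi[\psi_t'(y)+G]\big)=e^{\varepsilon_t}v_t(y).
\end{aligned}
\end{equation}
Step $(a)$ is \eqref{eq:gauss}. Step $(b)$ is the claim at $t+1$, which applies for every value of $G$ because $\Pi$ is $1$-Lipschitz. This proves \eqref{eq:claim}. Now take $t=0$ and $x=y=W_0$, and apply Lemma~\ref{lem:dual}. (If $W_0$ is random, first average over it using Jensen's inequality.)
\end{proof}

To put our bounds in the published form, we use the Cauchy--Schwarz inequality
\begin{equation}\label{eq:cs}
(s+a)^2\le\frac{s^2}{\beta}+\frac{a^2}{1-\beta}\qquad(s,a\ge0,\ \beta\in[0,1]).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
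Write the last fraction in the theorem as $R^2/Q$, where $R$ is the minimum in its numerator. We may assume that the fraction is finite. For $t\ge\tau$, take the shifts of \citet{CL}, $a_t=(R/Q)(1-\beta_t)c^{-(t-\tau+1)}$, and let $A_t=\sum_{j=t}^{T-1}c^{-(j-t+1)}a_j$. Then
\[
A_\tau=R,\qquad A_T=0,\qquad cA_t=A_{t+1}+a_t,\qquad\sum_{t=\tau}^{T-1}\frac{a_t^2}{1-\beta_t}=\frac{R^2}{Q}.
\]
Choose $r_t=\min(s\sum_{j<t}c^j,\,2\eta Kt)$ for $t\le\tau$, and $r_t=A_t$ for $t>\tau$.

For $t<\tau$ we have $\omega(r_t)\le r_{t+1}$, so \eqref{eq:hyp} holds with $\delta_t=0$. For $t\ge\tau$, two points of $\cK$ within $r_t$ are within $A_t$; at $t=\tau$ this is because $\min(r_\tau,D)=R$. Since $\omega(A_t)\le cA_t+s=r_{t+1}+a_t+s$, condition \eqref{eq:hyp} holds with $\delta_t=s+a_t$. Apply Lemma~\ref{lem:main} and \eqref{eq:cs}.
\end{proof}

\begin{remark}
In the original proof, $\beta_t$ is the fraction of the noise variance assigned to composition. Here it enters only through \eqref{eq:cs}, which is an equality at $\beta=s/(s+a)$. Splitting the noise therefore gains nothing for full batches.
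\end{remark}

\subsection{Non-smooth losses with H\"older continuous gradient}

Removing smoothness requires no further lemma.

\begin{theorem}[{\citealp[Theorem 3.7]{CL}}]\label{thm:holder}
Let the gradients be $(L,\lambda)$-H\"older, and let $h$ be the inverse of $g(r)=r+\eta Lr^\lambda$ on $[0,\infty)$. Define
\[
D_0=0,\qquad D_{t+1}=\min\big(g(D_t)+s,\;D_t+2\eta K,\;D\big).
\]
Choose $\tau\in\{0,\dots,T-1\}$, and $\beta_t\in[0,1]$ and $a_t\ge0$ for $\tau\le t<T$, such that
\begin{equation}\label{eq:feasible}
A_\tau\ge D_\tau,\qquad\text{where }A_T=0\text{ and }A_t=h(A_{t+1}+a_t).
\end{equation}
Then full batch Noisy-SGD is $(\alpha,\varepsilon)$-RDP with
\[
\varepsilon=\frac{\alpha}{2\sigma^2}\sum_{t=\tau}^{T-1}\left(\frac{s^2}{\beta_t}+\frac{a_t^2}{1-\beta_t}\right).
\]
\end{theorem}

\begin{proof}
Choose $r_0=0$, $r_t=\omega(D_{t-1})$ for $1\le t\le\tau$, and $r_t=A_t$ for $t>\tau$. For $t\le\tau$, two points of $\cK$ within $r_t$ are within $\min(r_t,D)=D_t$. So \eqref{eq:omega} gives \eqref{eq:hyp} with $\delta_t=0$ when $t<\tau$.

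For $t\ge\tau$, two points of $\cK$ within $r_t$ are within $A_t$, using $D_\tau\le A_\tau$ at $t=\tau$. Since
\[
\omega(A_t)\le g(A_t)+s=r_{t+1}+a_t+s,
\]
condition \eqref{eq:hyp} holds with $\delta_t=s+a_t$. Apply Lemma~\ref{lem:main} and \eqref{eq:cs}.
\end{proof}

Minimizing over the parameters gives the statements of \citet{CL} exactly. This completes the proof of their main result.

A linear choice of radii shows directly that the privacy loss is bounded in $T$.

\begin{corollary}[A closed-form bound]\label{cor:closed}
Let $D<\infty$, let the gradients be $(L,\lambda)$-H\"older, and put $\kappa=\min(s+\eta LD^\lambda,\,2\eta K)$. For every $T$, full batch Noisy-SGD is $(\alpha,\varepsilon)$-RDP with $\varepsilon=\alpha\kappa(4D+\kappa)/(2\sigma^2)$. With $\kappa=2\eta K$, this holds for arbitrary Borel gradients.
\end{corollary}

\begin{proof}
In both cases $\|\psi(x)-\psi'(y)\|\le\|x-y\|+\kappa$ on $\cK$. So \eqref{eq:hyp} holds with $r_{T-j}=j\kappa$ and $\delta_{T-j}=\min\big(2\kappa,\max(D-(j-2)\kappa,0)\big)$. Write $D=(k+\theta)\kappa$ with $k$ an integer and $0\le\theta<1$. Then
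\[
\sum_{t<T}\delta_t^2\le\kappa^2\big(4k+(1+\theta)^2+\theta^2\big)\le\kappa^2(4k+4\theta+1)=\kappa(4D+\kappa).\qedhere
\]
\end{proof}

This has the shape of the convex bound of \citet{BSA}, with $\kappa$ in place of $s$. It is below the output perturbation value $\alpha D^2/(2\sigma^2)$ whenever $\kappa\le D/5$.

\subsection{Mini-batch cases}\label{sec:mini}

In this subsection the gradients are $(L,\lambda)$-H\"older, and $g,h$ are as in Theorem~\ref{thm:holder}. Put
\[
\bar s=\frac{2\eta K}{b},\qquad
\bar\omega(r)=\min\Big(r+\frac{b-1}{b}\eta Lr^\lambda+\bar s,\;r+2\eta K\Big).
\]
For every batch, \eqref{eq:omega} holds with $\bar\omega$ in place of $\omega$. To see this, bound one difference of clipped gradients by $2K$, choosing index $i^\star$ if it is present, and use H\"older continuity for the other $b-1$.

\textbf{Subsampling without replacement.} Let the batches be independent uniform $b$-subsets, and put $q=b/n<1$. Theorem 3.12 of \citet{CL} charges for the replaced record through
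\[
S_\alpha(q,\varsigma)=D_\alpha\big(N(0,\varsigma^2)\,\big\|\,(1-q)N(0,\varsigma^2)+qN(1,\varsigma^2)\big).
\]
The likelihood ratio here is at most $1/(1-q)$, so $S_\alpha\le\log\frac1{1-q}$ at every noise level.

That statement cannot hold as printed. Take $\cK=[-1,1]$, $W_0=0$, $n=2$ and $T=b=\eta=K=1$, with $\ell_1(w)=-w$ and $\ell_2=\ell_1'=\ell_2'=0$. The feasible choice $\tau=a_0=0$, $\beta_0=1/2$ would give $\varepsilon\le\log2$. But $\Pr(W_1=1)\ge1/4$, whereas $\Pr(W_1'=1)=\Pr(G\ge1)\to0$ as $\sigma\to0$. By Lemma~\ref{lem:dual}, $D_\alpha(W_1\|W_1')\to\infty$.

We repair the statement by allowing a mixture on both sides. For independent $\xi\sim\mathrm{Bernoulli}(q)$ and $Z\sim N(0,\varsigma^2I)$, define
\[
\bar S_\alpha(q,\varsigma)=\sup_{\|w\|,\|w'\|\le1}D_\alpha(\xi w+Z\,\|\,\xi w'+Z).
\]

\begin{theorem}\label{thm:sub}
Let $D_0=0$ and $D_{t+1}=\min(\bar\omega(D_t),D)$. For all $\tau$ and $a_t\ge0$ satisfying \eqref{eq:feasible}, and all $\beta_t\in(0,1)$, Noisy-SGD with subsampling without replacement is $(\alpha,\varepsilon)$-RDP with
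\[
\varepsilon=\sum_{t=\tau}^{T-1}\left(\bar S_\alpha\Big(q,\frac{\sqrt{\beta_t}\,\sigma}{\bar s}\Big)+\frac{\alpha a_t^2}{2\sigma^2(1-\beta_t)}\right).
\]
\end{theorem}

The proof, in Appendix~\ref{apx:sub}, runs the same induction with a different estimate in step $(a)$ of \eqref{eq:step}.

\textbf{Shuffled cyclic mini-batch.} Theorem A.1 and Corollary A.3 of \citet{CL} need no correction. They follow from Lemma~\ref{lem:main} with time-dependent maps; see Appendix~\ref{apx:cyclic}.

\section{Related Works}

Hidden-state privacy has been studied through Langevin dynamics \citep{CYS,YS}, contraction of the hockey-stick divergence \citep{AD}, and amplification by iteration. Our proof belongs to the third line. The idea of paying for part of a displacement and carrying the rest to the next step is due to \citet{FMTT}. \citet{AT} used it to obtain convergent bounds on bounded domains, and \citet{KR} treated weakly convex losses. Theorems~\ref{thm:smooth} and~\ref{thm:holder}, including the sequences $D_t$, $A_t$ and the optimal shifts, are due to \citet{CL}. \citet{BFG} extend shifted divergences to a general modulus of continuity, and parametrize the shifts by radii as we do.

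Several works remove the shifted divergence. \citet{BBGG} replace it with explicit couplings, and \citet{AC} with a shifted composition rule and an interpolating process. The closest results to Lemma~\ref{lem:main} are the interpolation theorem of \citet[Section 3]{BSA} and the coupling argument of \citet{CCL}. The former already charges the sensitivity and the shift as a single Gaussian displacement, and for Lipschitz updates it gives the stronger conclusion of Gaussian differential privacy. Lemma~\ref{lem:main} is a R\'enyi bound of the same kind. Our contribution is its direct proof, in which \eqref{eq:step} replaces the construction of the process, its distance estimate, and the composition and post-processing theorems.

Inequalities of the form \eqref{eq:gauss} are the power Harnack inequalities of \citet{wang}. Their duality with R\'enyi bounds is central to \citet{AC}, who derive Harnack inequalities from divergence bounds and also give some dual proofs in their Appendix B. Reasoning about privacy through pairs of related tests also appears in program verification \citep{sato}.

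\section{Conclusions and Open problems}

The convergent privacy bound of \citet{CL} follows from H\"older's inequality and one backward induction. The smooth, convex, strongly convex and H\"older cases differ only in the radii substituted into Lemma~\ref{lem:main}. We leave two questions.

\textbf{Tightness.} The proof uses only the distance estimate \eqref{eq:omega}. We do not know how closely gradients of non-convex losses can approach the best bound that Lemma~\ref{lem:main} gives.

\textbf{The subsampling term.} When all iterates are released, the supremum defining $\bar S_\alpha$ can be restricted to $\|w-w'\|\le1$ \citep{birrell,bok}. We do not know whether Theorem~\ref{thm:sub} holds with this restriction.

\appendix
\section{Appendix}

\subsection{Standard facts on convex losses}\label{apx:convex}

A loss is $m$-strongly convex if $\langle\nabla\ell(x)-\nabla\ell(y),x-y\rangle\ge m\|x-y\|^2$, and convexity is the case $m=0$. As usual, the hypotheses in the last two cases of \eqref{eq:c} are understood to hold on a convex set with nonempty interior that contains $\cK$. By continuity, it suffices to consider interior points of that set.

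A $K$-Lipschitz loss has $\|\nabla\ell\|\le K$, so clipping is inactive. If $\ell$ is twice continuously differentiable, the Jacobian of $x\mapsto x-\eta\nabla\ell(x)$ is symmetric with spectrum in $[1-\eta L,1-\eta m]$. Integrating along a segment gives the Lipschitz constant $\max(|1-\eta L|,|1-\eta m|)$, which equals $c$ for the stated step sizes. For general $\ell$, mollify near the segment. This preserves $L$ and $m$, and the gradients converge. Averaging over the batch gives \eqref{eq:g}.

\subsection{Privacy guarantees for shuffled cyclic mini-batch}\label{apx:cyclic}

Fix $i^\star$ and any batch sequence $\cB=(\cB_t)$, cyclic or not. If $i^\star\in\cB_t$, put $s_t=\bar s$ and $\omega_t=\bar\omega$. Otherwise put $s_t=0$ and $\omega_t(r)=\min(g(r),r+2\eta K)$. Let $D_0=0$ and $D_{t+1}=\min(\omega_t(D_t),D)$.

\begin{theorem}
Let the gradients be $(L,\lambda)$-H\"older. For the fixed sequence $\cB$,
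\[
D_\alpha(W_T\|W_T')\le\varepsilon(\cB):=\inf\ \frac{\alpha}{2\sigma^2}\sum_{t=\tau}^{T-1}\left(\frac{s_t^2}{\beta_t}+\frac{a_t^2}{1-\beta_t}\right),
\]
where the infimum is over $\tau$, $\beta_t\in[0,1]$ and $a_t\ge0$ satisfying \eqref{eq:feasible}. If $\cB$ is random and independent of the data, the initialization and the noise, then
\[
D_\alpha(W_T\|W_T')\le\frac1{\alpha-1}\log\E\,e^{(\alpha-1)\varepsilon(\cB)}.
\]
\end{theorem}

\begin{proof}
At step $t$, estimate \eqref{eq:omega} holds with $\omega_t$, and $\omega_t\le g+s_t$. The proof of Theorem~\ref{thm:holder} therefore applies, with $r_t=\omega_{t-1}(D_{t-1})$ for $1\le t\le\tau$ and $\delta_t=s_t+a_t$ for $t\ge\tau$. For random $\cB$, Lemma~\ref{lem:dual} and H\"older's inequality give
\[
\E f(W_T)\le\E\Big[e^{\varepsilon(\cB)/p}\,\E[f(W_T')^p\mid\cB]^{1/p}\Big]
\le\big(\E\,e^{(\alpha-1)\varepsilon(\cB)}\big)^{1/\alpha}\big(\E[f(W_T')^p]\big)^{1/p}.
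\]
Raise this to the power $p$ and use Lemma~\ref{lem:dual} again.
\end{proof}

Taking $\beta_t=0$ whenever $s_t=0$ recovers Theorem A.1 and Corollary A.3 of \citet{CL}. Their $D_t$ follows the same recursion without truncation at $D$, so all their feasible parameters are feasible here.

\subsection{Proof of Theorem~\ref{thm:sub}}\label{apx:sub}

Write $\psi_B,\psi_B'$ for the update maps with batch $B$. Use the radii from the proof of Theorem~\ref{thm:holder}, with $\bar\omega$ in place of $\omega$. Let $\gamma_t$ be the $t$-th summand in Theorem~\ref{thm:sub} for $t\ge\tau$, and let $\gamma_t=0$ for $t<\tau$. We prove \eqref{eq:claim} with $\varepsilon_t=\sum_{j=t}^{T-1}\gamma_j$, where expectations now include the batches.

Fix $t$ and $x,y\in\cK$ within distance $r_t$. To carry out \eqref{eq:step}, it suffices to find points $z_B$ with $\|z_B-\psi_B'(y)\|\le r_{t+1}$ such that every test function $F$ satisfies
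\begin{equation}\label{eq:substep}
\big(\E F(\psi_B(x)+G)\big)^p\le e^{\gamma_t}\,\E\big[F(z_B+G)^p\big],
\end{equation}
with $B$ a uniform batch. For $t<\tau$, take $z_B=\psi_B(x)$. The distance condition holds because $\bar\omega(D_t)=r_{t+1}$, and \eqref{eq:substep} is Jensen's inequality.

For $t\ge\tau$, we have $\|\psi_B'(x)-\psi_B'(y)\|\le g(A_t)=A_{t+1}+a_t$. Set
\[
z_B=(1-\theta)\psi_B'(x)+\theta\psi_B'(y),\qquad\theta=\frac{a_t}{A_{t+1}+a_t}.
\]
Then $z_B$ is within $a_t$ of $\psi_B'(x)$ and within $A_{t+1}=r_{t+1}$ of $\psi_B'(y)$.

We use the standard pairing of batches (see, e.g., \citealp{birrell}). Draw a uniform $b$-subset $C$ of $\{1,\dots,n\}\setminus\{i^\star\}$, a uniform $j\in C$, and an independent $\xi\sim\mathrm{Bernoulli}(q)$. Let $B=C$ if $\xi=0$, and let $B$ be $C$ with $j$ replaced by $i^\star$ if $\xi=1$. Then $B$ is uniform. Exchanging one index changes an update by at most $\bar s$. So, for fixed $(C,j)$,
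\[
\psi_B(x)=\psi_C(x)+\xi w,\qquad z_B=z_C+\xi w',\qquad\|w\|,\|w'\|\le\bar s.
\]
Also $\|\psi_C(x)-z_C\|\le a_t$, because $\psi_C=\psi_C'$.

As in \citet{AT}, write $G=Y+Z$ with independent centered Gaussians of covariances $(1-\beta_t)\sigma^2I$ and $\beta_t\sigma^2I$. Keep $(C,j)$ fixed, and put $H(\zeta)=\E F(\psi_C(x)+\zeta+Y)$. Then
\[
\big(\E H(\xi w+Z)\big)^p
\le e^{\bar S_\alpha(q,\sqrt{\beta_t}\sigma/\bar s)}\,\E\big[H(\xi w'+Z)^p\big]
\le e^{\gamma_t}\,\E\big[F(z_C+\xi w'+Z+Y)^p\big].
\]
The first inequality is Lemma~\ref{lem:dual} with the definition of $\bar S_\alpha$. The second is \eqref{eq:gauss} for $Y$, applied at each value of $\xi w'+Z$. Averaging over $(C,j)$ and using Jensen's inequality on the left gives \eqref{eq:substep}. Thus \eqref{eq:claim} holds, and Lemma~\ref{lem:dual} at $t=0$ finishes the proof. \qed

\end{document}
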